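# The limit of factor profiling and preconditioning under arbitrary Gaussian multicollinearity, and a preconditioner that attains it

Claude

*Autonomous unpublished manuscript*

**Abstract.** Before variable screening, multicollinearity is often treated by multiplying the $n\times p$ design $X$ by a matrix computed from $XX^T$. Factor profiling, the Puffer transformation, mixed-model whitening and preconditioned profiled independence screening (PPIS) all have this form. We determine how much variance such transformations can remove. Suppose that the predictors are Gaussian with any nonsingular covariance $\Sigma$, that $p/n$ stays above a constant larger than one, and that $\log p=o(n)$. After normalization, the variance left in each fixed direction is at least that given by $\Sigma(I+\Sigma/\kappa)^{-2}$, where $\operatorname{tr}\Sigma^2(\Sigma+\kappa I)^{-2}=n$, up to an arbitrarily small relative change in $n$. In the worst case over eigenvectors, the bound extends to every preconditioner computed from $X$. If the condition number of $\Sigma$ is at most $e^p$, a data-driven shifted inverse of $XX^T$ attains the bound in the same sense. It needs no eigenvalue gap and no estimate of the number of factors. For spiked models we deduce a screening guarantee that allows endogeneity, and a matching impossibility result for a factor loading equally on a growing block of predictors.

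**KEYWORDS:** endogeneity, multicollinearity, optimality, preconditioning, profiling, screening

## 1 | INTRODUCTION

When a linear model has far more predictors than observations, a cheap first step is to rank the predictors one at a time. Sure independence screening (SIS; Fan & Lv, 2008) does so by marginal correlation, and is easily misled by latent factors shared among the predictors. A standard remedy multiplies the response and the design on the left by a common matrix, which leaves the regression coefficients unchanged.

Many such matrices have been proposed. Profiled independence screening (PIS; Wang, 2012) and principal component adjustment (Price et al., 2006) delete the leading singular vectors. The Puffer transformation (Jia & Rohe, 2015), which underlies the screener of Wang and Leng (2016), equalizes the singular values. Mixed models (Kang et al., 2010) and spectral deconfounding (Ćevid et al., 2020) shrink the large ones. To handle slowly decaying spectra, Zhao et al. (2020) combined profiling with the Puffer transformation in PPIS. They closed by asking whether both steps are needed.

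Behind this lies a more general question. How much multicollinearity can any such transformation remove, and is one of them best for every covariance matrix? The guarantees in the works above concern particular transformations under conditions on the spectrum. Nouraie and Muller (2026) prove general limits on decorrelation, but only for $p<n$.

This article answers the question for Gaussian designs, with success measured by the variance that survives the transformation. Theorem 1 gives a floor for that variance, valid for every function of $XX^T$ and every nonsingular $\Sigma$. Theorem 2 shows that one invertible preconditioner reaches the floor, up to an arbitrarily small relative change in $n$, when $\log p=o(n)$ and the condition number is at most $e^p$. For this purpose profiling is therefore unnecessary. Theorems 3 and 4 give the consequences for screening in spiked models. For instance, a factor with unit loadings on $m\to\infty$ predictors can be neutralized within this class exactly when $m\gg\sqrt{p/n}$. By contrast, PIS and PPIS can fail throughout the range $m\ll p/n$.

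The formula for the floor is familiar in random matrix theory. The equation for $\kappa$ locates the lower edge of the sample spectrum (Silverstein & Choi, 1995), and the floor is the eigenvector overlap formula of Ledoit and Péché (2011) evaluated at that edge. Those results, and the local laws of Knowles and Yin (2017), restrict the spectrum and the ratio $p/n$. They do not bound arbitrary data-dependent transformations. Cheng and Montanari (2024) give dimension-free approximations for ridge regression with a nonnegative penalty. Our shift often corresponds to a negative penalty, whose value for prediction was noted by Kobak et al. (2020) and Tsigler and Bartlett (2023). Cai and Zhang (2018) give minimax rates for singular subspaces of a low-rank matrix in white noise. To our knowledge, the universal floor and its data-driven attainment are new.

Section 2 presents the method and the theorems, Section 3 works through three examples, and Section 4 concludes. The theorems are proved in the Supporting Information at the end.

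## 2 | THE METHODOLOGY AND THEORY

### 2.1 | Linear regression with a kernel preconditioner

Let $y=X\beta+\varepsilon$, where $X=(x_1,\dots,x_p)\in\mathbb R^{n\times p}$ has independent $N(0,\Sigma)$ rows. Write $K=XX^T$ and $\Delta=\sqrt{\log p/n}$. We use $\|\cdot\|$ for Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. Screening after a preconditioner $F$ ranks the predictors by the absolute values of

$$\hat\beta_j=\langle Fx_j,Fy\rangle/\|Fx_j\|^2. \tag{1}$$

**Definition 1.** A *kernel preconditioner* is a measurable matrix function $F=F(K)\in\mathbb R^{n\times n}$ with $\|F\|_F=1$.

After rescaling, the class contains all the transformations in Section 1, with any tuning rule based on the singular values. It also contains rules designed with knowledge of $\Sigma$.

The normalization does not affect (1). It makes $F=I/\sqrt n$ the untransformed case, and gives $E\|F\varepsilon\|^2=\sigma^2$ for independent white noise of variance $\sigma^2$. Thus $\|FXa\|^2$ is the variance left in the combination of predictors with coefficients $a$. If $a$ is a leading eigenvector of $\Sigma$, it measures the surviving part of a factor. If $\varepsilon$ equals $Xa$ plus independent noise, it measures the surviving endogeneity.

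### 2.2 | The variance floor

Let $l_1\ge\dots\ge l_p>0$ be the eigenvalues of $\Sigma$. For $\kappa>0$ put

$$\mathrm{df}(\kappa)=\sum_{j=1}^p\frac{l_j^2}{(l_j+\kappa)^2},\qquad \Gamma(\kappa)=\Sigma(I+\Sigma/\kappa)^{-2}.$$

For $0<N<p$, let $\kappa_N$ be the unique solution of $\mathrm{df}(\kappa)=N$. The matrix $\Gamma(\kappa_N)$ decreases as $N$ grows.

**Theorem 1.** *Assume Condition 1 of Section 2.4. Let $0<\gamma\le1$, $p>(1+\gamma)n$ and $\Gamma=\Gamma(\kappa_{(1+\gamma)n})$. Put $\delta=4p\exp(-c\gamma^4n)$, where $c>0$ is a suitable absolute constant. Every kernel preconditioner satisfies*

$$E\,(FX)^T(FX)\succeq(1-\delta)\,\Gamma. \tag{2}$$

*Moreover, for all $a\in\mathbb R^p$ and $L\ge1$,*

$$E\min\{\|FXa\|^2,\ L^4a^T\Gamma a\}\ge(1-\delta-56/L)\,a^T\Gamma a. \tag{3}$$

Inequality (3) shows that the floor is not caused by rare events. If $\delta\to0$, then $\|FXa\|^2/a^T\Gamma a$ cannot stay below a constant smaller than one with probability tending to one. The theorem covers rank-one $F$, so even discarding all but one linear combination of the observations cannot beat the floor.

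The proof conditions on all but one of the right singular vectors. The remaining vector then has a Bingham distribution, as in the Gibbs sampler of Hoff (2009). Its length is fixed, so a multiple of the identity can be added to $\Sigma^{-1}$ without changing its law. Adding exactly $2I/\kappa$ reduces the problem, for every singular vector at once, to estimates for a single random projection.

**Corollary 1.** *In the setting of Theorem 1, let $F(X)$ be any measurable matrix function of $X$ with $\|F\|_F=1$. For every $a$ and $L$ there is an orthogonal $O$ such that (3) holds for the covariance $O\Sigma O^T$ and the direction $Oa$.*

Thus, when the eigenvectors are unknown, the floor is a minimax lower bound for each spectrum.

### 2.3 | The shifted inverse preconditioner

Fix $0<\theta<1$. For $s<\lambda_{\min}(K)$ define

$$\varrho(s)=\frac{\{\operatorname{tr}(K-sI)^{-1}\}^2}{n\operatorname{tr}(K-sI)^{-2}}.$$

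Differentiation and the Cauchy–Schwarz inequality show that, almost surely, $\varrho$ decreases strictly from $1$ to $1/n$. For $n>1/(1-\theta)$, let $\hat s$ solve $\varrho(\hat s)=1-\theta$, and set

$$\hat F=\frac{(K-\hat sI)^{-1}}{\|(K-\hat sI)^{-1}\|_F}. \tag{4}$$

The computation needs one singular value decomposition and a scalar root search. The parameter $\theta$ is the fraction of the effective sample size spent on removing multicollinearity.

**Theorem 2.** *Assume Conditions 1–3. Fix $\theta\in(0,1)$, $0<\gamma<\min(\theta,1-\theta)$ and $D>0$. There are a constant $C=C(\theta,\gamma,D)$ and a random $\hat\kappa$ with the following property. For all large $n$ and every fixed $a\ne0$, with probability at least $1-p^{-D}$,*

$$|\mathrm{df}(\hat\kappa)-\theta n|\le\gamma n,\qquad \|\hat F\|\le\frac C{\sqrt n},\qquad \left|\frac{\|\hat FXa\|^2}{a^T\Gamma(\hat\kappa)a}-1\right|\le C\Delta .$$

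Taking $\theta$ near one matches the two theorems.

**Corollary 2.** *Assume Conditions 1–3 and fix $\gamma\in(0,1]$. Let $X'$ have $\lceil(1+2\gamma)n\rceil<p$ rows from the same population, and compute $\hat F$ from $X'$. For some $\theta$ depending only on $\gamma$, and every deterministic sequence $a$, with probability tending to one,*

$$\|\hat FX'a\|^2\le\{1+o(1)\}\inf_F E\|FXa\|^2 .$$

*The infimum is over all kernel preconditioners for $n$ observations, including those tailored to $\Sigma$ and $a$.*

### 2.4 | Conditions and assumptions

All model parameters may depend on $n$.

**Condition 1.** The rows of $X$ are independent $N(0,\Sigma)$, with $\Sigma\succ0$ and $p>n$.

**Condition 2.** $\log p=o(n)$.

**Condition 3.** $l_1/l_p\le e^p$.

**Condition 4.** The observations are independent copies of

$$x=\sum_{k=1}^d\sqrt{\lambda_k}\,z_kv_k+w,\qquad y=x^T\beta+\alpha^Tz+\sigma w_0 .$$

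Here $z\sim N(0,I_d)$, $w\sim N(0,I_p)$ and $w_0\sim N(0,1)$ are independent, the $v_k$ are orthonormal, $\lambda_k>0$, and $d\le n/4$.

Condition 3 is used only in a union bound over possible shifts. Condition 4 is used only in Theorems 3 and 4. It requires no gap or ordering among the $\lambda_k$, and $\alpha\neq0$ makes the error endogenous.

### 2.5 | Screening under a spiked population model

Define

$$\psi(\lambda)=\min\Big\{\lambda,\ 1+\frac p{n\lambda}\Big\},\qquad \zeta=\max_j\sum_{k=1}^d\psi(\lambda_k)v_{kj}^2 .$$

**Theorem 3.** *Assume Conditions 1–4 and use (4) with $\theta=1/2$. There are absolute constants $c,C>0$ such that, if $\zeta\le c$, then for all large $n$, with probability at least $1-1/p$,*

$$\max_{i\ne j}\frac{|\langle\hat Fx_i,\hat Fx_j\rangle|}{\|\hat Fx_j\|^2}\le C(\zeta+\Delta),$$

$$\max_j|\hat\beta_j-\beta_j|\le C\big\{(\zeta+\Delta)\|\beta\|_1+(\sqrt\zeta+\Delta)\|\alpha\|+\Delta\sigma\big\}.$$

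The active predictors are therefore ranked first whenever the absolute values of their coefficients exceed twice the last bound. The next theorem shows that the dependence on $\psi$ cannot be avoided.

**Theorem 4.** *Assume Conditions 1, 2 and 4, with $p\ge4n$. Suppose that $v_1=m^{-1/2}(e_1+\dots+e_m)$, where $m\to\infty$, and that the other $v_k$ vanish on the first $m$ coordinates. Let $\beta=e_1$ and $\alpha=0$. If $\liminf\psi(\lambda_1)/m>0$, there is $c>0$ such that every sequence of kernel preconditioners satisfies*

$$\liminf\Pr(\hat\beta_2\ge c)>0 .$$

*This includes $\sigma=0$, where $\hat\beta_2=\langle Fx_1,Fx_2\rangle/\|Fx_2\|^2$.*

Suppose also that Condition 3 holds and that the other factors contribute $o(1)$ to $\zeta$. Then some kernel preconditioner makes the predictors asymptotically uncorrelated if and only if $\psi(\lambda_1)/m\to0$.

## 3 | EXAMPLES

These examples are analytical. No simulations are reported.

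**Example 1 (spikes).** In Condition 4, let $d=o(n)$ and $p/n\to\infty$. Then $\kappa_{\theta n}\sim\sqrt{p/(\theta n)}$, so the floor for a component of variance $l$ is asymptotic to

$$l\big/\big(1+l\sqrt{n/p}\big)^2 .$$

The choice $\theta=1/2$ is within a factor $2+o(1)$ of it.

The conditions of Zhao et al. (2020) take eigenvalues of order at most $n$ and $\log p\asymp n^h$ with $0<h<1$. In that regime the floor is $\{1-o(1)\}\Sigma$, so asymptotically nothing can be removed. Theorem 4, with $\lambda_1=m=n$ and a second spike of size one, shows that their Theorems 1 and 2 need a further assumption on the eigenvectors.

**Example 2 (no gap).** Let $l_j=j^{-b}$ with fixed $b>1/2$, and let $p/n\to\infty$. A Riemann sum gives $\kappa_{\theta n}\sim\{I_b/(\theta n)\}^b$, where $I_b=\int_0^\infty(1+t^b)^{-2}dt$. Hence (4) is within a factor $\theta^{-2b}+o(1)$ of the floor. For $b=1$, the floor retains a fraction asymptotic to $j^2/(j+n)^2$ of the variance of the $j$th component.

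**Example 3 (a pervasive and a local factor).** Let $\sqrt{p/n}\ll m\ll p/n$. Take $v_1$ as in Theorem 4, with $\lambda_1=m$. Let $v_2$ be constant on the other coordinates, with $\lambda_2=p$. Take $d=2$, $\beta=e_1$, $\alpha=0$ and $\sigma$ fixed. Here $\zeta\to0$, so screening with (4) is uniformly consistent under Condition 2.

To compare other methods, write $X=G\Sigma^{1/2}$ and $g=Gv_2$. Then $K/p=I+gg^T+o_p(1)$ in operator norm, so both eigenvalue ratio rules in Zhao et al. (2020) select one factor with probability tending to one. Up to scale, the PIS, PPIS and Puffer matrices all equal $I-gg^T/\|g\|^2+o_p(1)$. The columns $x_1,x_2$ are independent of $g$ and have correlation $1/2$. All three methods therefore give $\hat\beta_2\to1/2$ in probability, although $\beta_2=0$.

## 4 | CONCLUSION

For Gaussian predictors, the variance that profiling and preconditioning can remove is described by one explicit matrix. Under Conditions 2 and 3, a shifted inverse of $XX^T$ reaches this limit without deleting any component, at the cost of an arbitrarily small fraction of additional observations.

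The optimality concerns surviving variance, and the consequences for screening are proved only for spiked models. The constants in Theorem 2 deteriorate as $\theta\to1$. Theorem 4 does not apply to procedures that exploit individual coordinates, such as the lasso or sparse principal components. Non-Gaussian designs are not treated.

## SUPPORTING INFORMATION

### S1 | Three lemmas

The first lemma uses Gordon's inequality in the manner of Montanari and Zhou (2022).

**Lemma 1.** *Let $G$ be a standard Gaussian matrix with $n$ rows. Let $\Lambda=\operatorname{diag}(\lambda_i)$, $\vartheta>0$, $\min_i\lambda_i>-\vartheta$ and $r>0$. With probability at least $1-e^{-r^2/2}$, every $G'$ with $\|G'-G\|\le r$ satisfies*

$$G'\Lambda G'^T\succeq\Big\{\sum_i\frac{\vartheta\lambda_i}{\vartheta+\lambda_i}-\vartheta(\sqrt n+1+2r)^2\Big\}I .$$

*Proof.* Let $Q$ be the set of $v$ for which $v^T\Lambda v$ is at most the number in braces. We may assume that $Q$ is nonempty. For all $v$ and $g$,

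$$v^T\Lambda v+\vartheta\|v-g\|^2\ge\sum_i\frac{\vartheta\lambda_i}{\vartheta+\lambda_i}g_i^2 .$$

For standard Gaussian $g$ this gives $E\operatorname{dist}(g,Q)^2\ge(\sqrt n+1+2r)^2$. The distance has variance at most one, so $E\operatorname{dist}(g,Q)\ge\sqrt n+2r$.

Gordon's (1985) theorem states the following for centred Gaussian arrays. Suppose that $EU_{ij}U_{i'j'}-EV_{ij}V_{i'j'}$ is zero for $i=i'$ and nonnegative otherwise. Then, for any constants $c_{ij}$, $\min_i\max_j(U_{ij}-c_{ij})$ is stochastically at least $\min_i\max_j(V_{ij}-c_{ij})$.

Take $i=(u,v)$ and $j=w$, with unit vectors $u,w$ and $v\in Q$. Put $U=u^TGw+z$, $V=g^Tw+g'^Tu$ and $c=v^Tw$, with $z,g,g'$ independent standard Gaussians. The covariance difference is $(1-u^Tu')(1-w^Tw')$. Approximation by finite index sets yields

$$E\min_{\|u\|=1}\operatorname{dist}(G^Tu,Q)\ge E\operatorname{dist}(g,Q)-\sqrt n\ge2r .$$

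The minimum is 1-Lipschitz in $G$, so it exceeds $r$ with the stated probability. In that case $G'^Tu\notin Q$ for all unit $u$. ∎

**Lemma 2.** *Let $\xi\sim N(0,C)$, with $C=\operatorname{diag}(c_i)\succ0$, be conditioned on $\|\xi\|^2=s$, where $s\ge\operatorname{tr}C+2\|C\|$. Then for every $i$ and $L>0$,*

$$E\min(\xi_i^2,Lc_i)\ge(1-2/L)c_i .$$

*Proof.* Put $W=\xi_i^2/c_i$ and $Q=\xi^TC\xi$. For $t\ge0$ consider the vector field

$$V(\xi)=e^{-tW}\big(\xi_ie_i-\xi_i^2C\xi/Q\big).$$

Since $\xi^TV=0$, Gaussian integration by parts against smooth functions of $\|\xi\|^2$, compactly supported in $(0,\infty)$, gives

$$E(\operatorname{div}V-\xi^TC^{-1}V\mid\|\xi\|^2=s)=0 .$$

By continuity this holds for every $s>0$. Direct calculation gives $e^{tW}\xi^TC^{-1}V=W-\xi_i^2s/Q$ and

$$e^{tW}\operatorname{div}V=1-\frac{\xi_i^2(\operatorname{tr}C+2c_i)}Q+\frac{2\xi_i^2\,\xi^TC^2\xi}{Q^2}-2tW\Big(1-\frac{c_i\xi_i^2}Q\Big).$$

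The assumption on $s$ therefore implies $E[e^{-tW}\{1-(1+2t)W\}]\le0$ under the conditional law. So $\Phi(t)=Ee^{-tW}$ satisfies $\Phi+(1+2t)\Phi'\le0$, and $\Phi(t)\le(1+2t)^{-1/2}$. Finally,

$$E\min(W,L)\ge L\{1-\Phi(1/L)\}\ge1-2/L.\qquad∎$$

**Lemma 3.** *Suppose that the joint law of the random vectors $z_i$ is unchanged when any one of them changes sign. For numbers $t_i\ge0$ and $L\ge18$,*

$$E\min\Big\{\Big\|\sum_iz_i\Big\|^2,\ L\sum_it_i\Big\}\ge(1-18/L)\sum_iE\min(\|z_i\|^2,t_i).$$

*Proof.* Put $t=\sum t_i$, which we may assume positive. Insert independent random signs and condition on the $z_i$. Then $S=\|\sum\pm z_i\|^2$ has mean $V=\sum\|z_i\|^2$, and $ES^2\le3V^2$.

If $V\le24t$, the inequality $\min(S,Lt)\ge S-S^2/(4Lt)$ gives $E\min(S,Lt)\ge(1-18/L)V$. If $V>24t$, the Paley–Zygmund inequality gives $\Pr(S\ge V/2)\ge1/12$, so $E\min(S,Lt)\ge t$. It remains to note that $\min(V,t)\ge\sum_i\min(\|z_i\|^2,t_i)$. ∎

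### S2 | Proofs of Theorem 1 and Corollary 1

By rotating and rescaling the predictors, assume that $\Sigma$ is diagonal and $\kappa_{(1+\gamma)n}=1$. Write $x_i=\sqrt{l_i}\,g_i$ and $h_i=l_i/(1+l_i)$. Then $\sum h_i^2=(1+\gamma)n$ and $\Gamma_{ii}=l_i/(1+l_i)^2$. We may assume $L\ge56$ and $\delta<1$. If $c$ is small, $\gamma^4n$ then exceeds any required absolute constant.

**Step 1: the conditional law of a singular vector.** Let $u_k$ be measurably chosen orthonormal eigenvectors of $K$, with eigenvalues $s_k$, and put $\xi_k=X^Tu_k$. The $\xi_k$ are orthogonal, $\|\xi_k\|^2=s_k$, and $X=\sum_ku_k\xi_k^T$.

The maps $X\mapsto XO$, for orthogonal $O$, preserve Lebesgue measure and act transitively on each set $\{X:XX^T=K\}$. Given $K$, the frame $(\xi_k/\sqrt{s_k})$ therefore has density proportional to $\exp(-\frac12\sum_k\xi_k^T\Sigma^{-1}\xi_k)$ with respect to the uniform law. In particular, its law is unchanged by sign changes of individual $\xi_k$.

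Let $\mathcal G_k$ be generated by $K$ and the $\xi_j$ with $j\ne k$. Let $E_k$ be the orthogonal complement of these $\xi_j$. Given $\mathcal G_k$, the vector $\xi_k$ lies on a sphere in $E_k$. Because its length is fixed, its density there is proportional to $\exp(-\xi^TB^{-1}\xi/2)$, where

$$B=(\Sigma^{-1}+2I)^{-1}.$$

Thus $\xi_k$ is $N(0,C_k)$ conditioned on $\|\xi_k\|^2=s_k$. Here $C_k=B^{1/2}P_kB^{1/2}$, and $P_k$ projects orthogonally onto $B^{-1/2}E_k$.

Let $\Pi$ project onto the row space of $XB^{1/2}$, and put $C_0=B^{1/2}(I-\Pi)B^{1/2}$. The space $E_k$ contains $\ker X$ with codimension one. Hence, for all $k$,

$$C_0\preceq C_k\preceq B\preceq\tfrac12I,\qquad \operatorname{tr}C_k\le\operatorname{tr}C_0+\tfrac12. \tag{5}$$

**Step 2: estimates for $C_0$.** Put

$$\omega_i=\frac{l_i^2}{1+2l_i},\qquad R_i=\Big(\sum_{j\ne i}\omega_jg_jg_j^T\Big)^{-1},\qquad q_i=g_i^TR_ig_i .$$

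Note that $\omega_i/(1+\omega_i)=h_i^2$. With $D_i=1+2l_i+q_il_i^2$, the Sherman–Morrison formula gives

$$\Pi_{ii}=\frac{\omega_iq_i}{1+\omega_iq_i}=\frac{q_il_i^2}{D_i},\qquad (C_0)_{ii}=\frac{l_i}{D_i}. \tag{6}$$

Apply Lemma 1 with $\vartheta=1$ and $r=\gamma\sqrt n/20$, so that $(\sqrt n+1+2r)^2\le(1+\gamma/4)n$. Outside an event of probability at most $(p+1)e^{-r^2/2}$,

$$\lambda_{\min}(K)\ge\sum_ih_i-n-\frac{\gamma n}4,\qquad \max_i\|R_i\|\le\frac2{\gamma n}. \tag{7}$$

Given an $R_i$ satisfying this bound, Bernstein's inequality shows that $|q_i-\operatorname{tr}R_i|\le\gamma/8$, except with probability $2\exp(-c\gamma^4n)$. Let $\mathcal A$ be the event that (7) and all these inequalities hold. Then $\Pr(\mathcal A)\ge1-\delta$.

Let $R=(\sum_j\omega_jg_jg_j^T)^{-1}$. The matrix $R_i-R$ is positive semidefinite of rank one, so $0\le\operatorname{tr}R_i-\operatorname{tr}R\le\|R_i\|$. On $\mathcal A$, all the $q_i$ are therefore within $\gamma/2$ of each other. Also,

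$$n=\sum_i\Pi_{ii}\ge\min(1,\min_iq_i)\sum_ih_i^2 ,$$

so $\min_iq_i\le1/(1+\gamma)\le1-\gamma/2$. It follows that every $q_i\le1$, and (6) gives $(C_0)_{ii}\ge\Gamma_{ii}$.

Formula (6) also gives

$$h_i-(C_0)_{ii}-\Pi_{ii}=\frac{(1-q_i)l_i^2}{(1+l_i)D_i}=\frac{1+l_i}{1+2l_i}(h_i^2-\Pi_{ii})\ge\frac{h_i^2-\Pi_{ii}}2 .$$

Summing over $i$ yields $\operatorname{tr}C_0\le\sum h_i-n-\gamma n/2$. By (5) and (7), $\mathcal A$ is contained in each of the $\mathcal G_k$-measurable events

$$\mathcal A_k=\{s_k\ge\operatorname{tr}C_k+2\|C_k\|,\ \ (C_k)_{ii}\ge\Gamma_{ii}\text{ for all }i\}.$$

**Step 3: combining the bounds.** Put $\pi=1-18/L$. Condition on $\mathcal G_k$, work on $\mathcal A_k$, and expand $\xi_k$ in an eigenbasis of $C_k$ on $E_k$. The law of the coefficients is unchanged by individual sign changes. Lemmas 2 and 3 give

$$E[\min\{\xi_{ki}^2,L^2(C_k)_{ii}\}\mid\mathcal G_k]\ge\pi(1-2/L)(C_k)_{ii}.$$

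Because $\min(x,L^2t)/t$ is nonincreasing in $t$, the same inequality holds with $\Gamma_{ii}$ in place of $(C_k)_{ii}$.

Next condition only on $K$, and apply Lemma 3 to $Fx_i=\sum_k\xi_{ki}Fu_k$. Since $\sum_k\|Fu_k\|^2=1$,

$$E[\min\{\|Fx_i\|^2,L^3\Gamma_{ii}\}\mid K]\ge\pi^2(1-2/L)\Pr(\mathcal A\mid K)\,\Gamma_{ii}.$$

Changing the sign of a column $x_i$ preserves both $K$ and the law of $X$. Lemma 3 therefore applies to $FXa=\sum_ia_iFx_i$. It gives (3), since $\pi^3(1-2/L)(1-\delta)\ge1-\delta-56/L$. Letting $L\to\infty$ gives (2). ∎

*Proof of Corollary 1.* Let $O$ be Haar distributed and independent of $X$. Given $O$, the design $XO^T$ has covariance $O\Sigma O^T$, and $(XO^T)(Oa)=Xa$. Given $K$, the matrix $XO^T$ is uniform on $\{Z:ZZ^T=K\}$ and independent of $X$. Hence $F(XO^T)$ is an independently randomized kernel preconditioner. So (3) holds on average over $O$, and therefore for some $O$. ∎

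### S3 | Proofs of Theorem 2 and Corollary 2

Here "w.h.p." means with probability at least $1-p^{-D}$ for large $n$, for any fixed $D$. Constants may depend on $D$ and the other fixed parameters, but not on $\Sigma$. Polynomially many such events can thus be intersected. Define

$$s(\kappa)=\kappa\Big(\sum_i\frac{l_i}{l_i+\kappa}-n\Big),\qquad A_\kappa=\frac{K-s(\kappa)I}{n\kappa},$$

and note that $s'(\kappa)=\mathrm{df}(\kappa)-n$.

**Proposition 1.** *Assume Conditions 1 and 2, and fix $\eta\in(0,1)$. If $\kappa$ and $b$ are deterministic and $\mathrm{df}(\kappa)\le(1-\eta)n$, then w.h.p.*

$$A_\kappa\succeq cI,\qquad n^{-1}\operatorname{tr}A_\kappa^{-1}=1+O(\Delta),\qquad \frac{\|A_\kappa^{-1}Xb\|^2}{\|A_\kappa^{-1}\|_F^2}=\{1+O(\Delta)\}\,b^T\Gamma(\kappa)b .$$

*Proof.* Take $\Sigma$ diagonal, $\kappa=1$ and $X=G\Sigma^{1/2}$, where $G$ has columns $g_i$. Put $t_i=1/(1+l_i)$ and $h_i=1-t_i$, so that $l_i=h_i/t_i$. Write

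$$A=\Big(1-\frac1n\sum_ih_i\Big)I+\frac1n\sum_i\frac{h_i}{t_i}g_ig_i^T. \tag{8}$$

Let $A_i=A-l_ig_ig_i^T/n$, $M=n^{-1}\operatorname{tr}A^{-1}$ and $z_a=A^{-1}G(I+\Sigma)a$. For the last claim it suffices to prove $\|z_a\|=\{1+O(\Delta)\}\|A^{-1}\|_F$ for each fixed unit $a$. One then takes $a$ proportional to $(I+\Sigma)^{-1}\Sigma^{1/2}b$. Let $r$ be a large constant multiple of $\sqrt{\log p}$.

**Step 1: positivity.** Consider (8) for any family $t_i\in(0,\ell]$, with $\ell\ge1$, $h_i=1-t_i$ and $\sum h_i^2\le(1-\eta/2)n$. Apply Lemma 1 with $\lambda_i=h_i/t_i$ and $\vartheta=1-\tau$, where $\tau=\eta/(4\ell)$. We have

$$\frac{\vartheta\lambda_i}{\vartheta+\lambda_i}=h_i-\frac{\tau h_i^2}{1-\tau t_i},\qquad \sum_i\frac{h_i^2}{1-\tau t_i}\le(1-\eta/4)n .$$

Thus w.h.p., throughout the ball of radius $r$ about $G$, the smallest eigenvalue of (8) is at least

$$\eta^2/(16\ell)-C\Delta. \tag{9}$$

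With $\ell=1$ this gives $A\succeq cI$ on that ball. Deleting one index changes the scalar term by at most $1/n$, so also $A_i\succeq cI$ for all $i$, w.h.p.

Now add an independent column $g_0$ with $t_0=\ell=c'/\Delta$. For small $c'$, the enlarged family is admissible and (9) exceeds $\ell/n$. The scalar term grows by $(\ell-1)/n$, so $A\succeq(1-1/\ell)g_0g_0^T/n$. Hence $g_0^TA^{-1}g_0/n\le1+C\Delta$. Bernstein's inequality for $g_0$ then gives

$$M\le1+C\Delta\quad\text{w.h.p.} \tag{10}$$

**Step 2: concentration.** Let $S=\{i:t_i<\eta/4\}$, with complement $R$. Then $|S|\le(1-\eta/2)n$. On $R$ we have $l_i\le4h_i/\eta$ and $0\le l_i-h_i\le4h_i^2/\eta$.

Put $\bar A=A-G_S\Sigma_SG_S^T/n$. The preceding bounds give $\|E\bar A\|\le C$, $\|\Sigma_R\|\le C$ and $\|\Sigma_R\|_F^2\le Cn$. The usual Gaussian singular value bounds, and Bernstein's inequality on a net of the unit sphere of $\mathbb R^n$, give w.h.p.

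$$\sigma_{\min}(G_S)\ge c\sqrt n,\qquad \|\bar A\|\le C,\qquad \|G_R\Sigma_R\|+\|G_R(I+\Sigma_R)a_R\|\le C\sqrt n .$$

Terms involving $S$ are omitted if $S$ is empty. Since $r=o(\sqrt n)$, these bounds persist on the ball of radius $r$, with adjusted constants. We work on that ball.

The identity $G_S\Sigma_SG_S^TA^{-1}=n(I-\bar AA^{-1})$ gives $\|\Sigma_SG_S^TA^{-1}\|\le C\sqrt n$. Therefore $\|A^{-1}G\Sigma\|\le C\sqrt n$.

Put $w=(I+\Sigma)a-\Sigma G^Tz_a/n$. Directly, $\|w_R\|\le C(1+\|z_a\|/\sqrt n)$. The same bound holds for $w_S$, because

$$G_Sw_S=\bar Az_a-G_R(I+\Sigma_R)a_R .$$

The derivatives with respect to $G$, in a direction $H$ with $\|H\|_F=1$, are

$$\dot z_a=A^{-1}Hw-A^{-1}G\Sigma H^Tz_a/n,\qquad \dot M=-2n^{-2}\operatorname{tr}(A^{-2}G\Sigma H^T).$$

Hence both $f=M$ and $f=\log(1+\|z_a\|/\sqrt n)$ have $|\dot f|\le C/\sqrt n$. Each therefore varies by $O(\Delta)$ on the Frobenius ball of radius $r$ about any $G$ in the good event.

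Intersect the good event with either $\{f\le\operatorname{med}f\}$ or $\{f\ge\operatorname{med}f\}$. Each resulting set has probability at least $1/4$. By Gaussian concentration, its $r$-neighbourhood has probability at least $1-4e^{-r^2/4}$. Thus both functions are w.h.p. within $O(\Delta)$ of their medians.

**Step 3: the trace.** Put $q_i=g_i^TA_i^{-1}g_i/n$, $M_i=n^{-1}\operatorname{tr}A_i^{-1}$ and $d_i=t_i+h_iq_i$. By Bernstein's inequality, w.h.p. $|q_i-M_i|\le C\Delta$ for all $i$. The rank-one matrix $A_i^{-1}-A^{-1}$ has norm at most $C\min(1,l_i)$, so $0\le M_i-M\le Ch_i/n$.

Expanding $\operatorname{tr}(A^{-1}A)=n$ by the Sherman–Morrison formula gives $n=(n-\sum h_i)M+\sum h_iq_i/d_i$. Equivalently,

$$n(1-M)=\sum_ih_i(q_i-M)+\sum_ih_i^2\frac{q_i}{d_i}(1-q_i).$$

By (10), $0\le q_i/d_i\le\max(1,q_i)\le1+C\Delta$. Also $1-q_i\le(1-M)_++C\Delta$ and $1-M\ge(1-M)_+-C\Delta$. On an event $\mathcal E$ holding w.h.p., we conclude that

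$$\frac\eta2(1-M)_+\le\frac1n\sum_ih_i(q_i-M_i)+C\Delta .$$

Each variable $(q_i-M_i)1\{A_i\succeq cI\}$ has mean zero and bounded variance. The expectation of the sum on $\mathcal E$ is therefore at most $Cp\Pr(\mathcal E^c)^{1/2}\le C$. Hence $E\{1_{\mathcal E}(1-M)_+\}\le C\Delta$, and the median of $M$ is at least $1-C\Delta$. Step 2 and (10) give $M=1+O(\Delta)$ w.h.p. In particular, $\|A^{-1}\|_F\asymp\sqrt n$ and $d_i=1+O(\Delta)$.

**Step 4: arbitrary directions.** We have $z_{e_i}=A_i^{-1}g_i/d_i$. By Gaussian concentration, w.h.p.

$$\|A_i^{-1}g_i\|=\|A_i^{-1}\|_F+O(\sqrt{\log p})=\|A^{-1}\|_F+O(\sqrt{\log p}).$$

Let $\rho$ be the median of $\|z_{e_1}\|$, so that $\rho\asymp\sqrt n$. By Step 2, w.h.p. all the $\|z_{e_i}\|$, and also $\|A^{-1}\|_F$, lie within $C\Delta\rho$ of $\rho$. Call this event $\mathcal F$.

Changing the sign of $g_i$ preserves $A$ and $\mathcal F$, and changes the sign of $z_{e_i}$ only. Since $z_a=\sum a_iz_{e_i}$,

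$$E(1_{\mathcal F}\|z_a\|^2)=\rho^2\{1+O(\Delta)\},\qquad E(1_{\mathcal F}\|z_a\|^4)\le Cn^2 .$$

The median $\rho_a$ of $\|z_a\|$ is thus $O(\sqrt n)$, and Step 2 gives $\|z_a\|=\rho_a+O(\Delta\sqrt n)$ w.h.p. The fourth moment controls the exceptional event, so $E(1_{\mathcal F}\|z_a\|^2)=\rho_a^2+O(n\Delta)$. Hence $\rho_a=\rho\{1+O(\Delta)\}$, which completes the proof. ∎

*Proof of Theorem 2.* Let $T(s)=\operatorname{tr}(K-sI)^{-1}$, which is convex for $s<\lambda_{\min}(K)$. Fix $\kappa$ in $J=[\kappa_{(\theta+\gamma)n},\kappa_{(\theta-\gamma)n}]$.

For $\kappa'=\kappa$ and $\kappa'=\kappa(1\pm\sqrt\Delta)$, Proposition 1 gives $T(s(\kappa'))=\{1+O(\Delta)\}/\kappa'$ w.h.p. Between these points, $\mathrm{df}$ changes by a factor $1+O(\sqrt\Delta)$. Both difference quotients of $T$ at $s(\kappa)$ therefore equal

$$\frac{1+O(\sqrt\Delta)}{\kappa^2\{n-\mathrm{df}(\kappa)\}} .$$

By convexity, $T'(s(\kappa))$ lies between them. Since $\varrho=T^2/(nT')$,

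$$\varrho(s(\kappa))=1-\mathrm{df}(\kappa)/n+O(\sqrt\Delta)\quad\text{w.h.p.}$$

Apply this at the two endpoints of $J$. By monotonicity, w.h.p. $\hat s=s(\hat\kappa)$ for a unique $\hat\kappa\in J$. Off this event, set $\hat\kappa=\kappa_{\theta n}$.

We have $l_p(\sqrt{p/N}-1)\le\kappa_N\le l_1\sqrt{p/N}$. By Condition 3, a geometric grid on $J$ of ratio $1+\Delta$ has $O(p^2)$ points. Proposition 1 holds w.h.p. at all of them.

For a grid point $\kappa$ adjacent to $\hat\kappa$, the matrix $(K-\hat sI)/(n\kappa)$ differs from $A_\kappa\succeq cI$ by $O(\Delta)$ times the identity. The two matrices have the same eigenvectors, and their eigenvalues agree up to factors $1+O(\Delta)$. The same is true of $\Gamma(\hat\kappa)$ and $\Gamma(\kappa)$. The remaining claims now follow from Proposition 1. ∎

*Proof of Corollary 2.* Choose $\theta$ and the tolerance $\gamma'$ in Theorem 2 so that $(\theta-\gamma')(1+2\gamma)\ge1+\gamma$. Then w.h.p. $\Gamma(\hat\kappa)\preceq\Gamma(\kappa_{(1+\gamma)n})$. Now apply (2). ∎

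### S4 | Proof of Theorem 3

Use Theorem 2 with $\gamma=1/8$. Put $\Gamma=\Gamma(\hat\kappa)$ and $\nu=1+\hat\kappa$. From

$$(p-d)/\nu^2\le\mathrm{df}(\hat\kappa)\le d+p/\nu^2$$

we obtain $1.2\,p/n\le\nu^2\le8p/n$. Thus $\phi=(\hat\kappa/\nu)^2$ lies in $[c,1]$. With $\tau_k=(1+\lambda_k/\nu)^{-1}$,

$$\Gamma=\phi\Big[I+\sum_k\{\lambda_k\tau_k^2-(1-\tau_k^2)\}v_kv_k^T\Big].$$

Both $\lambda_k\tau_k^2\le\min(\lambda_k,\nu^2/\lambda_k)$ and $1-\tau_k^2\le\min(1,2\lambda_k)$ are at most $C\psi(\lambda_k)$. By Cauchy–Schwarz, every entry of $\Gamma-\phi I$ is $O(\zeta)$. Applying Theorem 2 to all $e_j$ and $e_i+e_j$ proves the first assertion.

Gaussian regression of $\alpha^Tz$ on $x$ gives $y=X(\beta+b)+\varepsilon'$, where

$$b=\sum_k\frac{\alpha_k\sqrt{\lambda_k}}{1+\lambda_k}v_k .$$

The vector $\varepsilon'$ is white noise independent of $X$, with variance at most $\sigma^2+\|\alpha\|^2$. Moreover,

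$$b^T\Gamma b\le\|\alpha\|^2,\qquad |(\Gamma b)_j|=\phi\Big|\sum_k\alpha_k\sqrt{\lambda_k}\,\tau_k^2v_{kj}\Big|\le C\|\alpha\|\sqrt\zeta .$$

Put $H=\|\beta\|_1+\|\alpha\|$, so that $(\beta+b)^T\Gamma(\beta+b)\le CH^2$. If $H>0$, apply Theorem 2 to $e_j\pm(\beta+b)/H$ and subtract. In all cases,

$$\langle\hat Fx_j,\hat FX(\beta+b)\rangle=\phi\beta_j+O(\zeta\|\beta\|_1+\sqrt\zeta\|\alpha\|+\Delta H).$$

Given $X$, the term $\langle\hat Fx_j,\hat F\varepsilon'\rangle$ is Gaussian with standard deviation at most $C(\sigma+\|\alpha\|)/\sqrt n$. Take a union bound over $j$ and divide by $\|\hat Fx_j\|^2=\phi+O(\zeta+\Delta)$. ∎

### S5 | Proof of Theorem 4

Since $\Sigma\succeq I$ and $p\ge4n$, we have $\kappa_{2n}\ge\sqrt{p/(2n)}-1\ge c\sqrt{p/n}$. For large $n$, the hypothesis gives $\lambda_1\ge cm$ and $p/(n\lambda_1)\ge cm$. Hence $v_1^T\Gamma(\kappa_{2n})v_1\ge cm$.

Put $f=Xv_1/\sqrt m$. By (3), with $\gamma=1$ and a large fixed $L$, there are $c_1,\pi>0$ such that $\Pr(\|Ff\|^2\ge c_1)\ge\pi$ for large $n$.

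Decomposing $e_1$ and $e_2$ gives

$$x_{1},x_{2}=f+(1/2-1/m)^{1/2}g'\pm g''/\sqrt2 .$$

Here $g'$ and $g''$ are the images under $X$ of two orthonormal vectors in the eigenspace of $\Sigma$ with eigenvalue one. Orthogonal maps of that eigenspace preserve $K$, $f$ and the law of $X$. This has two consequences.

First, given $(K,f)$, the event

$$\{\|Fg'\|\ge\|Fg''\|,\ \langle Ff,Fg'\rangle\ge0\}$$

has probability at least $1/4$. Second, let $G_0$ be the $n\times(p-d)$ standard Gaussian block of $X$ on that eigenspace. Then

$$E\|Fg'\|^2=\frac{E\|FG_0\|_F^2}{p-d}\le\frac{E\|G_0\|^2}{p-d}\le C .$$

By Markov's inequality there is a constant $C_1$ such that, with probability at least $\pi/8$, the event above holds together with $\|Ff\|^2\ge c_1$ and $\|Fg'\|^2\le C_1$. In that case

$$\langle Fx_1,Fx_2\rangle\ge\|Ff\|^2-C_1/m,\qquad \|Fx_2\|^2\le3(\|Ff\|^2+C_1).$$

For large $m$, the ratio of these two quantities is bounded below by a positive constant. Finally, $\hat\beta_2$ equals this ratio plus a noise term that is symmetric given $X$. Thus $\Pr(\hat\beta_2\ge c)\ge\pi/16$ for large $n$. ∎
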